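\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The firing rate of the exponential and quartic adaptive
integrate-and-fire models need not converge as the cutoff tends to infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
{\bf In the exponential and quartic adaptive integrate-and-fire models, the
adaptation variable stays finite when the membrane potential blows up. These
models therefore make sense without a cutoff, and a large cutoff is regarded as
harmless. We ask whether their long-run firing rate converges as the cutoff
tends to infinity, and show that it need not. Suppose that subthreshold
adaptation is positive and slow enough, and that the reset potential lies on the
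increasing branch of the nonlinearity, beyond all fixed points. Then, for a set
of positive Lebesgue measure of values of the spike-triggered adaptation, every
invariant distribution of reset values of the cutoff-free model is a limit of
stable periodic spike patterns, along some sequence of cutoffs tending to
infinity. Each of these patterns attracts almost every reset state that leads to
a spike. Their firing rates accumulate on a whole interval. We compute two
points of this interval asymptotically. Their ratio is given by an explicit
integral, and is arbitrarily large for suitable resets.}

\section{Introduction}
Two-variable spiking models are popular because they are cheap to simulate and
can be fitted to recordings \citep{izh,bg,t08a}. Between spikes, the membrane
potential $v$ and the adaptation variable $w$ obey
\begin{equation}\label{eq:model}
 \begin{cases}
  \dot v=F(v)-w+I,\\
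  \dot w=a\,(b\,v-w),
 \end{cases}
\end{equation}
where we take $a,b>0$. When $v$ reaches the cutoff $\theta$, a spike is
recorded, $v$ is set to $c$, and $w$ is increased by $d>0$. \citet{t08b} proved
that for $F(v)=v^2$ the value of $w$ at the spike diverges with $\theta$. He
also proved that it converges under the following assumption, which we make
throughout.

\begin{Assump}\label{as:F}
 $F$ is $C^\infty$ and strictly convex, and $F(v)\ge v^{2+\varepsilon}$ for some
 $\varepsilon>0$ and all large $v$.
\end{Assump}

This covers the \emph{exponential} model, $F(v)=e^v$ or $e^v-v$, and the
\emph{quartic} model, $F(v)=v^4+2av$. One may then take $\theta=\infty$, which
defines the \emph{intrinsic} model. Touboul argues that a high cutoff reproduces
the intrinsic behavior outside very small parameter regions near bifurcations,
and he illustrates this by the convergence of the firing rate of the quartic
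model. This suggests a question. \emph{Does the firing rate converge as
$\theta\to\infty$ for almost every choice of the parameters?} We show that the
answer is no, and that the rate can keep oscillating by an arbitrarily large
factor.

Successive reset values of $w$ are the iterates of a one-dimensional
\emph{adaptation map} \citep{tb}. \citet{rubin} proved that the intrinsic map
can be topologically chaotic, and discussed metric chaos. For the logistic
family and generic unimodal families, long-run averages are known to be
discontinuous at many chaotic parameters, because the critical orbit can be made
to linger near a repelling cycle \citep{hk,tsu96,thun,dt}. We borrow this
mechanism. The closest result is that of \citet{thun}.

These results do not answer the question, for three reasons. First, the
adaptation map has no formula, so the required expansion must be derived from
\eqref{eq:model}. Second, the cutoff gives each intrinsic model its own
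one-sided perturbation, whereas statements about typical parameters concern a
single family. Third, the firing rate is one specific observable, which might be
the same, or nearly so, on all cycles.

In section~\ref{sec:large} we give conditions on the intrinsic model under which
large cutoffs produce all of its invariant statistics. In section~\ref{sec:slow}
we verify these conditions on a parameter set of positive measure, and compute
two of the limiting rates. Section~\ref{sec:cons} discusses the consequences and
the limits of these results.

\section{Spike statistics at large cutoffs}\label{sec:large}
A finite cutoff removes a small and nearly constant amount of adaptation from
each spike. A chaotic intrinsic model amplifies this defect. We prove here that
the defect can then be tuned to select any invariant statistics.

Put $y=\dot v$, $\lambda(v)=F'(v)-a$ and $G(v)=F(v)-bv+I$. The zeros of $G$ give
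the fixed points of \eqref{eq:model}, and
\begin{equation}\label{eq:y}
 \dot y=\lambda(v)\,y+a\,G(v),\qquad \dot w=a\,(y-G(v)).
\end{equation}

\begin{Assump}\label{as:c}
 $\lambda>0$ and $G>0$ on $[c,\infty)$.
\end{Assump}

An orbit with $v\ge c$ and $y\ge0$ then has $y>0$ and $dy/dv\ge\lambda$ at all
later times, and blows up. Hence the set $\mathcal D$ of those $w$ for which the
orbit of $(c,w)$ reaches $\theta$ is open, and is the same for all
$\theta\in(c,\infty]$. For $w\in\mathcal D$, let $T_\theta(w)$ be the time to
the spike and $\Phi_\theta(w)$ the next reset value. We drop the index when
$\theta=\infty$. The firing rate of an orbit is the limit of
$n/\sum_{i<n}T_\theta(\Phi_\theta^i(w))$, when it exists.

Let $w^*=F(c)+I$, so that $y(0)=w^*-w$. We shall see that $w^*$ is the only
critical point of $\Phi_\theta$. Write
\[
 w_n=\Phi^n(w^*),\qquad D_n=(\Phi^n)'(w_1),\qquad K=[w_2,w_1].
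\]
The interval $K$ is the \emph{core}. A cycle is \emph{repelling} if its
multiplier has modulus greater than $1$. The map is \emph{exact} on $K$ if every
nondegenerate subinterval of $K$ is mapped onto $K$ by some iterate. Our
conditions are the following.
\begin{itemize}
 \item[(C1)] $w_2<w^*<w_1$, $w_2<w_3$ and $K\subset\mathcal D$. The map $\Phi$
 is exact on $K$, and all its cycles are repelling.
 \item[(C2)] For some $\gamma,\gamma'>0$ and all $n\ge1$, we have
 $|D_n|\ge\gamma e^{\gamma n}$ and $|w_n-w^*|\ge\gamma' n^{-2}$. Moreover
 $\sum_{n\ge0}1/D_n\ne0$.
\end{itemize}

\begin{theorem}\label{th:all}
 Suppose that assumptions \ref{as:F} and \ref{as:c} and conditions (C1) and (C2)
 hold. Let $\mu$ be any $\Phi$-invariant probability measure on $K$. There are
 finite cutoffs $\theta_i\to\infty$ such that $w^*$ is periodic for
 $\Phi_{\theta_i}$, its cycle attracts Lebesgue-almost every $w\in\mathcal D$,
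 and the uniform measure on this cycle tends weakly to $\mu$. The firing rate of
 the cycle tends to $1/\int T\,d\mu$.
\end{theorem}

We use five known facts about a smooth unimodal interval map with a
nondegenerate critical point.\footnote{Some are stated for maps that preserve
the boundary of the interval. Our maps extend smoothly to a larger interval,
with a repelling fixed point on the boundary and no other new cycle, so this
makes no difference.} A \emph{restrictive interval} of period $q\ge2$ is a
closed interval $H$ around the critical point such that
$H,\dots,\Phi^{q-1}(H)$ have disjoint interiors, $\Phi^q(H)\subset H$ and
$\Phi^q(\partial H)\subset\partial H$.
\begin{itemize}
 \item[(F1)] If all cycles are repelling, an analytic change of coordinate makes
 the Schwarzian derivative negative \citep{gss}. The same coordinate works for
 all $C^3$-close maps, since the condition $2g'g'''-3g''^2<0$ is open.
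 \item[(F2)] Suppose that the Schwarzian derivative is negative and the core is
 invariant. Every non-repelling cycle in the core attracts the critical point.
 If the critical point is periodic, its cycle attracts almost every point of the
 core. If all cycles are repelling and there is no restrictive interval, the map
 is exact on the core. If an iterate $g$ is monotone on $[x,x']$, then
 $|g'(x)g'(x')|\le|g(x)-g(x')|^2/|x-x'|^2$. See \citet[chapters II--IV]{dmvs}.
 \item[(F3)] Suppose also that the map is exact on the core and that $|D_n|$
 grows exponentially. Then there are $\rho,C,\beta>0$ such that
 $|H|\le Ce^{-\beta m}$ for every interval $H\subset K$ with
 $|\Phi^m(H)|\le\rho$ \citep{ns,rl}. By exactness, an interval of small length
 $r$ thus covers $K$ after $O(\log(1/r))$ iterations.
 \item[(F4)] For an exact interval map, the uniform measures on cycles are dense
 among the invariant probability measures \citep{blokh,sig}.
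 \item[(F5)] Suppose that $\Phi$ maps a compact interval into its interior, all
 cycles are repelling, the critical orbit lands on a fixed point, and
 $\sum1/D_n\ne0$. Then $0$ is a Lebesgue density point of the set of $t$ for
 which $\Phi+t$ satisfies (C2) \citep[Main Theorem]{gs}. On a set that still has
 density one at $0$, the constant $\gamma$ can be taken independent of $t$
 (\citealp[Theorem V.6.1]{dmvs}; \citealp{tty}).
\end{itemize}
The last fact is a form of the theorem of \citet{jak}. It is needed only in
section~\ref{sec:slow}.

\paragraph{The adaptation map.}
Along an orbit, put $\Lambda(t)=\int_0^t\lambda(v)\,dt'$ and
$J(t)=\int_0^tG(v)e^{-\Lambda}\,dt'$. By \eqref{eq:y},
\begin{equation}\label{eq:duh}
 y(t)=e^{\Lambda(t)}\bigl(y(0)+aJ(t)\bigr).
\end{equation}
The divergence of \eqref{eq:model} is $\lambda$, so Liouville's formula gives,
for finite $\theta$,
\begin{equation}\label{eq:der}
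 \Phi_\theta'(w)=\frac{y(0)\,e^{\Lambda(T_\theta)}}{y(T_\theta)}
 =\frac{y(0)}{y(0)+aJ(T_\theta)}.
\end{equation}
Thus $w^*$ is the only critical point, it is a nondegenerate maximum, and
$0\le\Phi_\theta'<1$ on $(-\infty,w^*]$. If $w\in\mathcal D$ and $w>w^*$, the
orbit returns to the line $v=c$ at a point $\hat w<w^*$, and
$\Phi_\theta(w)=\Phi_\theta(\hat w)$.

\begin{lemma}\label{lem:shift}
 These properties also hold for $\theta=\infty$. On compact subsets of
 $\mathcal D$, as $\theta\to\infty$, we have $\Phi_\theta\to\Phi$ in $C^3$,
 $T_\theta\to T$ uniformly, and uniformly
 \[
  \Phi_\theta=\Phi-s+o(s),\qquad s=s(\theta)=ab\int_\theta^\infty\frac{v\,dv}{F(v)}.
 \]
\end{lemma}
\begin{proof}
Beyond $v=c+1$ the orbit solves $dy/dv=\lambda+aG/y$. Allow complex initial
values with $\operatorname{Re}y>0$. Then $d(\operatorname{Re}y)/dv\ge\lambda$,
so the solution exists for all $v$, and $|y|\ge F(v)/2$ for large $v$. It is
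holomorphic in the initial value, with derivative
$\exp(-a\int_{c+1}^\theta G/y^2\,dv)$. This converges locally uniformly to a
holomorphic function without zeros. Hence $\Phi_\theta'$ converges with all its
derivatives, and its limit is $\Phi_{c+1}'$ times a smooth function with values
in $(0,1]$.

On real orbits, $dw/dv=a(bv-w)/y$ is a linear equation with integrable
coefficients, so $w$ is bounded. Therefore $y\sim F(v)$ and $dw/dv\sim abv/F(v)$
uniformly. Integrating this and $dt/dv=1/y$ from $\theta$ to $\infty$ ends the
proof.
\end{proof}

Assume the inequalities in (C1). Choose $X=[w_2-\epsilon,w_1+\epsilon']$ in
$\mathcal D$ with $\Phi(w_2-\epsilon)>w_2$ and
$\Phi(w_1+\epsilon')>w_2-\epsilon$. Then $\Phi(X)\subset\operatorname{int}X$ and
$\Phi^2(X)=K$. For large $\theta$, and for nearby values of $d$, the same holds
with $K$ replaced by the corresponding core $K_\theta$. Moreover every orbit in
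$\mathcal D$ enters $K_\theta$. Indeed $\Phi_\theta\le\Phi_\theta(w^*)$ on
$\mathcal D$, and $\Phi_\theta(w)-w\ge\Phi_\theta(w^*)-w^*>0$ for $w\le w^*$.

We now prove theorem~\ref{th:all}. Write $w_j(\theta)=\Phi_\theta^j(w^*)$.

\paragraph{The critical point is periodic for arbitrarily large cutoffs.}
Suppose that it is not periodic for any $\theta\in[\theta_1,\infty]$. By
continuity, each $w_j(\theta)$ with $j\ge1$ stays on one side of $w^*$. So the
closed interval $H_j$ between $w_j$ and $w_j(\theta)$ never contains $w^*$.

We first make one of these intervals long, by a variant of the usual comparison
between parameter and space derivatives \citep{tsu93}. There are infinitely many
$n$ with $|D_n|=\max_{j\le n}|D_j|$. For these, (C2) gives
\[
 A_n:=\sum_{j=1}^n\frac{|D_{j-1}|}{|\Phi'(w_j)|}\le Cn^3|D_n|.
\]
Choose $\theta$ so that $s=n^{-4}/|D_n|$. Then $sA_n\to0$, and $s$ is
exponentially small in $n$. The differences $e_j=w_j(\theta)-w_j$ satisfy
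$e_0=0$ and, by lemma~\ref{lem:shift},
\[
 e_{j+1}=\Phi'(w_j)e_j+O(e_j^2)-s+o(s).
\]
Hence $z_j=e_{j+1}/D_j$ satisfies, for $j\le n$,
\[
 \Bigl|z_j+s\sum_{i\le j}\frac1{D_i}\Bigr|\le o(s)+CA_n\max_{i<j}z_i^2 .
\]
By induction $|z_j|\le2s\sum_{i\ge0}|D_i|^{-1}$, and the right side is $o(s)$.
Since $\sum1/D_i\ne0$, the length of $H_{n+1}$ is at least a constant times
$n^{-4}$. So is that of $H_{n+1}\cap K$, because the endpoints of $K_\theta$ are
within $O(s)$ of those of $K$.

By (F1) and (F3), $\Phi^m(H_{n+1})\supset K$ for some $m=O(\log n)$. On the
other hand $\Phi$ is monotone on each $H_j$, so $\Phi(H_j)$ lies within $2s$ of
$H_{j+1}$. With $M=\max_X|\Phi'|$, it follows that $K$ lies within $2smM^m$ of
$H_{n+1+m}$. This distance tends to $0$, and $w^*$ is interior to $K$. Thus
$w^*\in H_{n+1+m}$ for large $n$, a contradiction.

\paragraph{The critical cycle can follow any given cycle.}
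Let $O$ be a cycle of $\Phi$, of period $q$. On a small interval $B$ around a
point of $O$, the inverse branch of $\Phi^q$ that fixes this point is a
contraction. By exactness, an interior point of $B$ is mapped to $w^*$ by some
iterate. That iterate has nonzero derivative there, since $w^*$ is not periodic.
All of this persists for $\theta\in[\theta_1,\infty]$ if $\theta_1$ is large. We
obtain continuous functions $x_k(\theta)\in X$ with
\[
 x_0=w^*,\qquad\Phi_\theta(x_{k+1})=x_k ,
\]
which approach the continuation $O_\theta$ of $O$ as $k\to\infty$, uniformly in
$\theta$. Note that $x_k(\infty)\in\Phi^2(X)=K$.

By the previous step, $w_N(\theta_2)=w^*$ for some $N\ge1$ and some finite
$\theta_2\ge\theta_1$. Let $H$ be the open interval between $w^*$ and $w_N$, and
choose $l$ with $\Phi^l(H)=K$. We claim that for every $k\ge1$,
\begin{equation}\label{eq:hit}
 w_j(\theta)=x_k(\theta)\quad\text{for some }\theta\in[\theta_2,\infty]
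 \text{ and some }1\le j\le N+l .
\end{equation}
Suppose not. Choose a $\Phi$-orbit $\xi_0,\dots,\xi_l$ with $\xi_0\in H$ and
$\xi_l=x_k(\infty)$. Extend $\Phi_\theta|_X$ affinely to $\mathbb R$, with slope
$1$ on the left and $-1$ on the right. Every point below $w_1(\theta)$ then has
one preimage on each side of $w^*$, and both vary continuously.

Put $\xi_l(\theta)=x_k(\theta)$ and proceed backwards. The function
$\xi_{i+1}(\theta)$ never equals $w_1(\theta)$, since that would give
$w_{l-i}(\theta)=x_k(\theta)$. So it stays below $w_1(\theta)$, and $\xi_i$
continues to a preimage $\xi_i(\theta)\ne w^*$. Likewise
$\xi_0(\theta)\ne w_N(\theta)$. Thus $\xi_0(\theta)$ stays strictly between
$w^*$ and $w_N(\theta)$, which is impossible at $\theta_2$. This proves
\eqref{eq:hit}.

At a cutoff given by \eqref{eq:hit} we have $\Phi_\theta^{j+k}(w^*)=w^*$, so
this cutoff is finite. Apart from at most $N+l$ points, the periodic orbit
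consists of $x_k(\theta),\dots,x_1(\theta)$. For large $k$, its uniform measure
is therefore close to that of $O_\theta$. The latter is close to that of $O$
when $\theta_1$ is large.

By (F4) and a diagonal argument, every invariant $\mu$ is a limit of such
critical cycles. By (F1) and (F2), each of them attracts almost every point of
$K_\theta$. It then attracts almost every point of $\mathcal D$, because all
orbits enter $K_\theta$ and preimages of null sets are null. The rates converge
because $T_\theta\to T$ uniformly on $X$. This proves theorem~\ref{th:all}.\qed

\section{Firing rates for slow adaptation}\label{sec:slow}
When $a$ is small, an orbit that starts slightly above $w^*$ can drift down the
repelling branch of the $v$-nullcline for a long time before it fires. Such
reset-induced canards were studied by \citet{dkr} in a related model. We prove
here that one chaotic core can contain both a regular spiking orbit and a
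bursting orbit with a long pause of this kind.

To include the quartic model, we allow $F(v)=F_0(v)+\kappa av$ with $F_0$ and
$\kappa$ fixed. In the statement below, $F$ and $G$ are then evaluated at $a=0$.

\begin{theorem}\label{th:slow}
 Under assumption \ref{as:F}, fix $b>0$, $I$ and $v_1<c$ such that $F'(v_1)>0$
 and $G>0$ on $[v_1,\infty)$. Put
 \begin{equation}\label{eq:R}
  R=\frac{G(c)}{F(c)-F(v_1)}\int_{v_1}^c\frac{F'(v)}{G(v)}\,dv .
 \end{equation}
 For every $\epsilon>0$ and all sufficiently small $a$, there is a set
 $E\subset(0,\infty)$ of positive Lebesgue measure with the following property.
 For $d\in E$, the hypotheses of theorem~\ref{th:all} hold, and $\Phi$ has a
 fixed point and another cycle whose firing rates $r_1$ and $r_2$ satisfy
 \[
  \Bigl|\frac{r_1\log(1/a)}{F'(c)}-1\Bigr|<\epsilon,\qquad
  \Bigl|\frac{r_1}{r_2}-R\Bigr|<\epsilon .
 \]
\end{theorem}

Fix $v_0<v_1$ with the same two properties as $v_1$. For small $a$, the
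functions $\lambda$ and $G$ have a uniform positive lower bound on
$[v_0,\infty)$, so assumption~\ref{as:c} holds. Limits below are taken as
$a\to0$. The letters $C$ and $\beta$ denote positive constants independent of
$a$, and $L=\log(1/a)$.

Put $k=G(c)/\lambda(c)$, and use the coordinate $u$ defined by
$w=w^*-ak(u-1)$. By \eqref{eq:der}, the intrinsic map becomes
\begin{equation}\label{eq:phi}
 \phi(u)=\Psi(u)+\delta,\qquad\Psi(1)=0,\qquad
 \Psi'(u)=\frac{u-1}{u-1+j(u)},\qquad j=\frac{J(T)}k .
\end{equation}
Here $\Psi$ does not depend on $d$, while $\delta=1-(w_1-w^*)/(ak)$ is a
decreasing affine function of $d$. We treat $\delta$ as the parameter.

\paragraph{Orbits that fire without a long pause.}
\begin{lemma}\label{lem:up}
 Fix $M>0$ and $\eta\in(0,1)$.
 \begin{itemize}
  \item[(i)] For $1\le u\le M/a$, we have $\beta\le j\le C$ and
  $T\le C\log(2+1/(au))$.
  \item[(ii)] For small $a$, all $u\ge\eta$ lead to a spike, and $j\to1$
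  uniformly on $[\eta,1/(aL^2)]$.
  \item[(iii)] $T=(1+o(1))L/\lambda(c)$ uniformly on $[\eta,1/\eta]$.
  \item[(iv)] For small $a$, $\delta<1$ implies $d>0$.
 \end{itemize}
\end{lemma}
\begin{proof}
Let $t_1$ be the time at which $v=c+1$. While $v_0\le v\le c+1$, Gronwall's
inequality gives
\begin{equation}\label{eq:gron}
 |y(t)|\le C(|y(0)|+a)e^{Ct}.
\end{equation}

(i) By \eqref{eq:y}, $y\ge\beta au(e^{\beta t}-1)$, which gives the stated bound
for $t_1$. For $v\ge c+1$ we have $y\ge\int_c^v\lambda\ge\beta G(v)$. So the
remaining time is bounded, and by \eqref{eq:duh}, for $t_1<t<T$,
\begin{equation}\label{eq:tail}
 J(t)-J(t_1)\le\bigl(y(0)+aJ(t)\bigr)\int_{c+1}^\infty\frac{G}{y^2}\,dv
 \le C\bigl(y(0)+aJ(t)\bigr).
\end{equation}
Before $t_1$ the integrand of $J$ is at most $Ce^{-\beta t}$. Hence $J(T)\le C$.
By \eqref{eq:gron}, $t_1\ge\beta$, and so $J(T)\ge\beta$.

(ii) Now $y(0)\to0$. By \eqref{eq:gron}, $v\to c$ on bounded time intervals, and
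$t_1\to\infty$. For $u\ge1$, dominated convergence gives $J(t_1)/k\to1$, and
the right side of \eqref{eq:tail} tends to $0$. For $u\in[\eta,1/\eta]$,
\eqref{eq:duh} gives $y/(ak)=ue^{\lambda(c)t}-1+o(1)$ on bounded time intervals.
So at some fixed time $t_0$ we have $v>c$ and $ak\le y\le Ca$. From then on the
same estimates apply.

(iii) After $t_0$, the factor $y(0)+aJ(t)$ in \eqref{eq:duh} lies between
$\beta a$ and $Ca$. Also $w\ge bc$, since $w^*>bc$ and $\dot w>0$ when $w<bv$.
For fixed $\zeta>0$, the value of $y$ at $v=c+\zeta$ is thus bounded above and
away from $0$, and at that time $\Lambda=L+O(1)$. The remaining time is bounded.
Let $a\to0$ and then $\zeta\to0$.

(iv) Along the orbit of $(c,w^*)$ we have
$ak(1-\delta)=d+a\int_0^T(y-G)\,dt$. The part of the integral before $t_1$ is at
most $1-\beta t_1$, which tends to $-\infty$. The rest is
$\int_{c+1}^\infty(bv-w)/y\,dv$, which is at most $C$ because $w\ge bc$.
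\end{proof}

Let $\psi(u)=u-1-\log u$. By (ii), the ratios $\Psi'/\psi'$ and $\Psi/\psi$ tend
to $1$ uniformly on compact subsets of $(0,\infty)$. For $u\ge1$ and
$|\delta|\le1/2$,
\begin{equation}\label{eq:step}
 u-\phi(u)=1-\delta+\int_1^u\frac{j(x)\,dx}{x-1+j(x)}\ge\frac12 .
\end{equation}
By (i) and (ii), this step is $(1+o(1))L$ on $[1/(aL^2),M/a]$, where each spike
takes time $O(\log L)$. At most $O(1/(aL^2))$ steps are spent in
$[1,1/(aL^2)]$, each of duration $O(L)$. For $U$ in a compact subset of
$(0,\infty)$, we deduce:
\begin{equation}\label{eq:burst}
 \begin{array}{l}
 \text{the orbit of $u=U/a$ stays in $[1,\infty)$ for $(1+o(1))\,U/(aL)$ spikes,}\\
 \text{and their total duration is $o(1/a)$.}
 \end{array}
\end{equation}

\paragraph{Orbits with a pause.}
For $m\in[v_0,c)$, consider the orbit through $v=m$, $y=0$. In backward time,
$y$ is negative and $|y|$ has derivative $aG-\lambda|y|$. So the orbit comes
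from a point $u(m)<1$ of the reset line, with $|y|\le Ca$ on the way. In forward
time it returns to this line at a point $\hat u(m)>1$. These arcs are nested,
and $u(m)$ fills $[u(v_0),1)$. We write $\hat u$ for the return point of $u$,
and $\tau$ for the duration of the arc. Then $\Psi(u)=\Psi(\hat u)$, and
Liouville's formula gives
\begin{equation}\label{eq:half}
 \Bigl|\frac{d\hat u}{du}\Bigr|=\frac{1-u}{\hat u-1}\,e^{\Lambda},\qquad
 \Lambda=\Lambda(\tau).
\end{equation}

For any function $h$ bounded in $C^1([v_0,c])$, we have
\begin{equation}\label{eq:avg}
 \int_0^\tau h(v)\,dt=\frac1a\int_m^c\frac{h\lambda}{G}\,dv+O(\log2\hat u).
\end{equation}
Indeed, on the descending part write $ah=(h/G)(\dot y-\lambda y)$. The second
term gives the integral on the right. The first contributes $O(a)$ after an
integration by parts, since $|y|\le Ca$. On the ascending part,
$y\ge\beta a(e^{\beta t}-1)$, with $t$ counted from the turning point. So this
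part lasts $O(\log2\hat u)$.

By \eqref{eq:y}, $k(\hat u-u)=\int_0^\tau G\,dt$. In particular
$\Lambda\ge\beta(\hat u-1)$. Taking $h=G$ in \eqref{eq:avg} gives
\begin{equation}\label{eq:height}
 k\hat u=\frac1a\int_m^c\lambda\,dv+O(\log2\hat u),
\end{equation}
so $\hat u\le M/a$ for a fixed $M$. If $\hat u$ changes by at most $1$, then $m$
changes by $O(a\log2\hat u)$. By \eqref{eq:avg} with $h=\lambda$, the exponent
$\Lambda$ then changes by $O(\log2\hat u)$.

Finally, $u(m)\to0$ uniformly for $m\in[v_0,v_1]$. To see this, fix a small
$\eta>0$. The point $\hat\eta$ tends to the root $x>1$ of $\psi(x)=\psi(\eta)$,
which is large. For $u\le\eta$ we have
$|du/d\hat u|\le2\hat ue^{-\beta(\hat u-1)}$. The integral of this bound beyond
$\hat\eta$ is small, so $u(m)$ is close to $\eta$.

\paragraph{A critical orbit that lands on the fixed point.}
Take $\delta=u(m)$ with $v_0\le m\le(v_0+v_1)/2$, so that $\delta\to0$. The map
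$\phi$ has a unique fixed point $p\in(\delta,1)$. It satisfies $p\to1/e$ and
$\phi'(p)\to1-e$, and $\hat p$ tends to a limit greater than $1$.

Let $u_i=\phi^i(1)$. Then $u_1=\delta$ and $u_2=\phi(\hat\delta)$, and the core
is $K=[\delta,u_2]$. The points $u_2>u_3>\cdots$ decrease until they fall below
$1$. Let $n\ge2$ be the first index with $u_n\le\hat p$. By \eqref{eq:burst} and
\eqref{eq:height},
\[
 n=(1+o(1))\,\frac{F(c)-F(m)}{akL}.
\]
So $n$ is not a constant function of $m$. It is locally constant wherever
$u_n<\hat p$. Hence for some $m$ we have
\[
 u_n=\hat p,\qquad u_{n+1}=p .
\]
Fix this $m$, and let $d_0$ be the corresponding value of $d$. It is positive by
lemma~\ref{lem:up}(iv). The inequalities and the inclusion in (C1) hold at $d_0$
and nearby.

\begin{lemma}\label{lem:rep}
 For small $a$ and $d=d_0$, all cycles are repelling and $\sum1/D_i\neq0$.
\end{lemma}
\begin{proof}
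As is customary for critically finite maps, we use a metric with a square-root
singularity at the critical value, here $|du|/\sqrt{u-\delta}$. The expansion
factor $Q$ of $\phi$ in this metric is given by
\[
 Q(u)^2=\frac{\Psi'(u)^2\,(u-\delta)}{\Psi(u)} .
\]
Cycles avoid $1$ and $\delta$, so the modulus of a multiplier is the product of
$Q$ along the cycle. We consider three ranges, choosing $N$ large and $\eta$
small before letting $a\to0$.

For $N\le u\le u_2$, lemma~\ref{lem:up}(i) gives $\Psi'\ge1-C/u$ and
$\Psi\le u-\beta\log u$. Hence $Q>1$ if $N$ is large.

For $\eta\le u\le N$, $Q^2$ converges uniformly to
\[
 \frac{(u-1)^2}{u\,\psi(u)}=1+\frac{u\log u-u+1}{u\,\psi(u)} .
\]
This function is continuous, with value $2$ at $u=1$, and it exceeds $1$
everywhere. Hence $Q>1$ for small $a$.

For $\delta<u\le\eta$, the point $\hat u$ is large. Put
$\sigma=\min(1,\hat\delta-\hat u)$. We have $\Psi(u)\le\hat u$, and
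$|\Psi'(u)|\ge\beta e^\Lambda/\hat u$ by \eqref{eq:half}. Integrating
$|du/d\hat u|$ over $[\hat u,\hat u+\sigma]$, where $\Lambda$ varies by
$O(\log\hat u)$, gives $u-\delta\ge\sigma\hat u^{-C}e^{-\Lambda}$. If $\eta$ is
small, it follows that
\[
 Q^2\ge\sigma\,\hat u^{-C}e^{\Lambda}\ge\sigma\,e^{\beta\hat u}.
\]

Since $\sqrt2<e-1<2$, we can fix a small $\rho>0$ such that $\hat p>1+\rho$,
and $|\phi'|\le2$ and $Q\ge\sqrt2$ on $[p-\rho,p+\rho]$. If $\sigma<1$, then
$\hat u\ge\beta/a$. So $Q>1$ except possibly at points with $\sigma<\rho$, where
$Q\ge\sqrt\sigma\,e^{\beta/a}$.

Let $u$ be such a point. As $0\le\phi'\le1$ on $[1,\infty)$, we have
$|\phi^i(u)-u_{i+1}|\le\sigma$ for $1\le i\le n$. The orbit thus arrives within
$\sigma$ of $p$. It then spends at least $\log_2(\rho/\sigma)$ steps in
$[p-\rho,p+\rho]$, and gains a factor $\sqrt{\rho/\sigma}$. It meets no other
exceptional point meanwhile. The product of $Q$ over this block is at least
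$\sqrt\rho\,e^{\beta/a}>1$. Every cycle splits into such blocks and single
points with $Q>1$, so it is repelling.

By \eqref{eq:half}, $|D_1|=|\phi'(\delta)|\ge e^{\beta/a}$. For $1\le i\le n$,
the inequality $Q>1$ along $u_2,\dots,u_n$ gives
\[
 |D_i|\ge|D_1|\sqrt{\frac{u_{i+1}-\delta}{u_2-\delta}}\ge\beta\sqrt a\,e^{\beta/a}.
\]
After that, $|D_i|$ grows by the factor $|\phi'(p)|$ at each step. Since
$n=O(1/a)$ and $D_0=1$, we get $\sum1/D_i=1+o(1)$.
\end{proof}

\paragraph{Two cycles and their rates.}
By lemma~\ref{lem:up}(iii), the fixed point has rate
$r_1=(1+o(1))\lambda(c)/L$.

By \eqref{eq:step} and \eqref{eq:height}, $\hat u(v_1)$ lies in an interval
$[u_{l+1},u_l]$ with $2\le l<n$, of length $O(L)$. Let $B\subset[\delta,p]$ be
the interval of those $u$ for which $\hat u\in[u_{l+1},u_l]$. Then
\[
 \phi^{n-l}(B)=[p,\hat p]\supset[1,\hat p],\qquad
 \phi([1,\hat p])=[\delta,p]\supset B .
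\]
So there is a cycle with one point in $B$ and all its other points in
$[1,\infty)$. It consists of one pause followed by one burst.

By \eqref{eq:height}, the pause turns at $v_1+O(aL)$. By \eqref{eq:burst}, the
burst has $(1+o(1))(F(c)-F(v_1))/(akL)$ spikes and lasts $o(1/a)$. By
\eqref{eq:avg} with $h=1$, the pause lasts
$a^{-1}(\int_{v_1}^cF'/G\,dv+o(1))$. Therefore
\[
 r_2=(1+o(1))\,\frac{F(c)-F(v_1)}{kL\int_{v_1}^cF'/G\,dv}=(1+o(1))\,\frac{r_1}{R}.
\]
Both cycles are repelling. They persist for $d$ near $d_0$, and their rates vary
continuously.

\paragraph{A parameter set of positive measure.}
Now fix a small $a$; constants may depend on it. By lemma~\ref{lem:rep} and
(F5), condition (C2) holds with a uniform $\gamma$ on a set of values of $d$
that has density one at $d_0$. Let $E$ be the part of this set in a small
neighborhood of $d_0$. By (F1), the corresponding maps have negative Schwarzian
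derivative in one fixed coordinate. All their cycles are repelling by (F2),
since $|D_i|$ cannot grow exponentially if the critical orbit tends to a
non-repelling cycle. To obtain exactness from (F2), it remains to exclude
restrictive intervals.

Let $H$ be one, of period $q$. Its endpoints have the same image, and one of
them, $x$, is fixed by $\phi^q$. Put $r=|x-1|$. As the critical point is
nondegenerate, $|H|\le Cr$, $|\phi(H)|\ge\beta r^2$, and $|\phi'|\le Cr$ on $H$.
The map $g=\phi^{q-1}$ sends $\phi(H)$ monotonically into $H$. So the inequality
in (F2) gives
\[
 |g'(\phi(x))|\,|D_{q-1}|\le C/r^2 .
\]
Since $x$ is repelling, $|g'(\phi(x))|\ge\beta/r$. Hence $|D_{q-1}|\le C/r$ and
$|D_q|\le C$. The uniformity of $\gamma$ now bounds $q$.

Suppose that restrictive intervals of one period $q$ occurred for a sequence
$d\to d_0$. At $d_0$, a limit interval $H$ would contain $1$ and satisfy
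$\phi^q(H)\subset H$, and $H$ and $\phi(H)$ would have disjoint interiors. It
would also contain $\phi^{nq}(1)=p$. But the successive images of $[p,1]$ are
$[\delta,p]$, $[p,u_2]$, $[\delta,u_3]$ and $K$. So both $H$ and $\phi(H)$ would
contain $K$, a contradiction.

After shrinking the neighborhood of $d_0$, conditions (C1) and (C2) and the two
rate estimates hold for all $d\in E$. This proves theorem~\ref{th:slow}.\qed

\section{Consequences}\label{sec:cons}
Take $d\in E$, and apply theorem~\ref{th:all} to the two cycles of
theorem~\ref{th:slow}. Along one sequence of cutoffs the firing rate tends to
$r_1$, and along another it tends to $r_2$. Only countably many cutoffs are
involved, so this holds for almost every fixed initial value $w\in\mathcal D$.
Convex combinations of the two measures give every intermediate limit. Yet the
intrinsic model has a single firing rate for almost every $w\in\mathcal D$,
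given by its absolutely continuous invariant measure \citep[chapter V]{dmvs}.
The limits of long time and of large cutoff therefore cannot be exchanged.

This happens, for small $a$, at every $b>0$, $I$ and $c$ such that $F'(c)>0$ and
$G>0$ on $[c,\infty)$. Indeed $R$ is a weighted average of $G(c)/G$ over
$[v_1,c]$. Since $G$ is strictly convex, $R\neq1$ for some $v_1$ close to $c$.
By Fubini's theorem, the parameters $(a,b,c,d,I)$ at which the rate has no limit
do not form a null set.

The discrepancy can be as large as one wishes. Because $F'>G'$,
\[
 R\ge\frac{G(c)}{F(c)-F(v_1)}\,\log\frac{G(c)}{G(v_1)},
\]
and this tends to infinity with $c$ for any fixed $b$, $I$ and admissible $v_1$.
If \eqref{eq:model} has a fixed point, a large $c$ is not even needed: the
integral in \eqref{eq:R} diverges as $v_1$ decreases to the largest zero of $G$.
So for any prescribed factor, both the exponential and the quartic model have a
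non-null set of parameters at which the rate keeps changing by more than that
factor, however high the cutoff.

The distribution of interspike intervals fails to converge under the hypotheses
of theorem~\ref{th:all} alone, with no condition that $a$ be small. Otherwise
all cycles of $\Phi$ would have the same interspike interval as the fixed point.
Cycles are dense in $K$, so $T$ would be constant on $K$. But $T(w)>T(\hat w)$
for $w$ slightly above $w^*$.

Two forms of robustness remain true, by lemma~\ref{lem:shift}. Any fixed number
of spike times converges as $\theta\to\infty$. Also, if an intrinsic orbit tends
to a cycle with multiplier of modulus less than $1$, then this cycle persists
and the firing rate of the orbit converges.

Our results have quantitative limits. We give no lower bound on the measure of
$E$, and we make no claim about most cutoffs. The cutoffs $\theta_i$ are
special, and the periods of their cycles tend to infinity. The effect may also
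take very long to appear in a simulation. For unimodal families through a
Misiurewicz map, \citet{dk} show that a perturbation of size $s$ leaves averages
over $o(1/s)$ iterations asymptotically unchanged, in probability. What our
results exclude, for the parameters above, is a height beyond which every cutoff
gives approximately the right long-run rate.

\section*{Conclusion}
Convergence of the adaptation variable during a spike gives the exponential and
quartic models an intrinsic dynamics. It does not ensure that finite cutoffs
approximate the long-run statistics of that dynamics, even for almost all
parameters. With slow adaptation and a reset on the increasing branch beyond all
fixed points, there is a set of values of $d$ of positive measure at which large
cutoffs approximate every invariant distribution of the intrinsic adaptation
map. They do so through stable spike patterns, whose rates can differ by an
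arbitrarily large factor.

\end{document}
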